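# Window mean payoff with guarantees in turn-based stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaba and Guha showed how to maximise the expected window mean payoff in a Markov decision process under a sure, almost-sure or probabilistic guarantee. We solve all three problems in finite turn-based stochastic games, for fixed and for bounded windows. With a sure or almost-sure guarantee, the problems are in NP ∩ coNP, where a fixed window length is written in unary. With a probabilistic guarantee, the optimum need not be attained, and attaining it may require infinite memory. We show that comparing the optimum with a threshold is in EXPSPACE, and so is deciding whether some strategy meets both thresholds.

These results rest on a structure theorem that needs no stopping or discounting assumption. In such games, the trade-off between the probability of one prefix-independent Borel objective and the expectation of one bounded prefix-independent Borel payoff is piecewise linear, with at most exponentially many pieces. We also obtain that achievability by randomised strategies is decidable for two reachability objectives, and for two parity objectives.

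## 1 Introduction

**Beyond worst-case synthesis.** A controller with good average performance can still be unacceptable if its bad outcomes are too bad or too likely. Beyond worst-case synthesis [4] therefore maximises an expectation among the strategies that provide a guarantee. The guarantee may be required on every run (BWC), almost surely (BAS) [12], or with a prescribed probability (BPT) [9].

**Window mean payoff.** A good long-run average can hide arbitrarily long periods of poor performance. Window objectives [7] exclude this by requiring that, eventually, every deficit is recovered within a bounded number of steps. The bound is either part of the input (fixed windows) or left unspecified (bounded windows).

Gaba and Guha [17] proved that, in Markov decision processes (MDPs), BWC, BPT and BAS are in PTIME for fixed windows and in NP ∩ coNP for bounded windows. They proposed stochastic games, where the controller faces both chance and an adversary, as a direction for further work.

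**Contributions.** We extend their decidability results from MDPs to all finite turn-based stochastic games, with randomised history-dependent strategies.

1. *Probabilistic guarantee.* BPT is in EXPSPACE for both window objectives. So is its exact version, in which the expectation threshold must be met and not merely approached (Theorems 19 and 22).
2. *General objectives.* For any prefix-independent Borel objective and any bounded prefix-independent Borel payoff, the closure of the set of achievable probability–expectation pairs is a polygon with at most exponentially many corners (Theorem 13). Achievability for two reachability objectives, or two parity objectives, is in EXPSPACE (Corollary 14).
3. *Sure and almost-sure guarantees.* BWC and BAS are in NP ∩ coNP for bounded windows, and for fixed windows with the length in unary (Theorems 18, 20 and 22).

The first two items are the main results. We do not prove a lower bound matching EXPSPACE, and on MDPs the algorithms of [17] remain faster.

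The BPT algorithm of [17] collapses end components and solves a linear program. In a game, the adversary may answer one strategy in two different ways, one attacking the probability and the other the expectation. He may also stay in a component for as long as he likes and leave at the worst moment. We handle this with a maximum principle. It locates a subgame in which the controller must keep essentially the same target for ever, and so reduces the analysis to almost-sure winning in that subgame.

**Related work.** The closest result is due to Brenguier and Forejt [3]. They proved that Pareto curves have finitely many corners, and that achievability is decidable, for two total-reward objectives in *stopping* games, which terminate almost surely under all strategies. For general games with reachability objectives, Ashok et al. [1] approximate the Pareto set by treating end components direction by direction. To our knowledge, decidability without the stopping assumption was open even for two reachability objectives; see [1, 21].

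The set-valued equations below, and the idea of carrying a target vector along a run, come from Chen et al. [11]. Reducing a single quantitative objective to almost-sure winning inside value classes is the method of [19, 14]. Doyen, Gaba and Guha solved the satisfaction problem [13] and the expectation problem [14] for window objectives in stochastic games, each on its own. Gaba and Guha [18] have since added sure-almost-sure and sure-limit-sure satisfaction, again for MDPs. Sure ω-regular constraints in stochastic games are studied in [10, 15]. Yamauchi and Tei [22] study attainment under such constraints by deterministic finite-memory strategies.

**Organisation.** Sections 2 and 3 give the definitions and the problems. Section 4 treats general prefix-independent objectives. Sections 5 and 6 apply the results to fixed and bounded windows, and Section 7 concludes.

## 2 Preliminaries

**Stochastic games.** A game $G$ is a finite directed graph $(V,E)$ without dead ends, with payoffs $w\colon E\to\mathbb Q$. The set $V$ is partitioned into the vertices $V_1$ of Player 1 (she), the vertices $V_2$ of Player 2 (he), and the probabilistic vertices $V_\Diamond$. Each $v\in V_\Diamond$ has a rational distribution $P(v,\cdot)$ whose support is its set of successors. Payoffs and probabilities are written in binary. An MDP is a game with $V_2=\emptyset$.

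**Strategies.** A strategy maps finite histories to distributions over successors. By Kuhn's theorem, we may also let it consult earlier private coin tosses. As in [17], it has *finite memory* if it is given by a finite Mealy machine with deterministic updates and possibly randomised outputs.

An objective is a Borel set of runs. A strategy wins it *surely* if every consistent run belongs to it. It wins *almost surely* if the objective has probability 1 against every opposing strategy.

**Subgames.** For $M\subseteq V$, let $\mathrm{Out}_i(M)$ be the set of vertices outside $M$ that are successors of vertices in $M\cap V_i$. A nonempty set $M$ is a *subgame* if each of its vertices has a successor in $M$, and its probabilistic vertices have all their successors in $M$. We write $G|M$ for the induced game.

A strategy in $G$ yields one in $G|M$ by conditioning each move on staying in $M$, and moving arbitrarily where this is undefined. This does not decrease the probability of any set of runs that stay in $M$.

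**Prefix independence.** An objective, or a function on runs, is *prefix-independent* if adding or deleting a finite prefix does not affect it.

**Lemma 1** ([5, 19]). *For every game and every prefix-independent objective, the following hold.*

1. *Player 1 has an optimal strategy. In particular, she wins almost surely wherever she can win with probability arbitrarily close to 1.*
2. *If she does not win almost surely from every vertex, then there is a subgame $T$ with $\mathrm{Out}_1(T)=\emptyset$ such that Player 2 wins the complement almost surely from every vertex of $G|T$.*

In the second item, $T$ is the almost-sure winning region of Player 2.

**Window mean-payoff objectives.** For a run $v_0v_1\cdots$, the fixed and bounded window values are
$$\varphi_\ell=\liminf_{i\to\infty}\ \max_{1\le j\le\ell}\ \frac1j\sum_{k=i}^{i+j-1}w(v_k,v_{k+1}),\qquad \varphi_B=\sup_{\ell\ge1}\varphi_\ell .$$
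These are the quantitative objectives of [17]. Both are bounded, Borel and prefix-independent. The function $\varphi_\ell$ has at most exponentially many possible values, even when $\ell$ is in binary.

## 3 Problem definition

Let $\Omega$ be an objective and $\varphi$ a bounded Borel function on runs. The *guarantee vector* of a strategy $\sigma$ of Player 1 from $v$ is
$$g_v(\sigma)=\Big(\inf_\tau \Pr\nolimits_v^{\sigma,\tau}(\Omega),\ \inf_\tau \mathbb E_v^{\sigma,\tau}[\varphi]\Big),$$
where $\tau$ ranges over the strategies of Player 2. The *expected value* of $v$ is $\sup_\sigma g_v(\sigma)_2$. In the window problems, $\varphi$ is $\varphi_\ell$ or $\varphi_B$, and $\Omega=\{\varphi\ge\alpha\}$ for a given rational $\alpha$.

Given $G$, $v$ and rationals $p\in[0,1]$ and $\beta$, we consider the following questions, with $\sup\emptyset=-\infty$.

- **BWC.** Is the supremum of $g_v(\sigma)_2$, over the strategies that win $\Omega$ surely, at least $\beta$?
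- **BPT.** Is the supremum of $g_v(\sigma)_2$, over the strategies with $g_v(\sigma)_1\ge p$, at least $\beta$?
- **BAS.** This is BPT with $p=1$.
- **Exact BPT.** Is $(p,\beta)$ *achievable*, that is, does some $\sigma$ satisfy $g_v(\sigma)\ge(p,\beta)$ in both coordinates?

On MDPs, the first three are the problems of [17], and exact BPT coincides with BPT for window objectives. Two examples show what changes in games.

In both, $\varphi$ is either window objective and $\alpha=0$. For $0<q<1$, the *lottery* $(q,y)$ is a probabilistic vertex leading to two absorbing vertices. One has a nonnegative loop payoff and is reached with probability $q$. The other has a negative loop payoff. The two payoffs are chosen to have expectation $y$.

**Example 2** (The optimum need not be attained). Take a cycle $u_1v_1u_2v_2$ with all payoffs $-1$, where $u_i\in V_1$ and $v_i\in V_2$. Player 1 may leave from $u_1$ to the lottery $(\frac34,-1)$, and from $u_2$ to the lottery $(\frac38,2)$. Player 2 may leave from either of his vertices to the lottery $(\frac12,0)$. The run starts at $v_2$, so every guarantee vector is at most $(\frac12,0)$.

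Suppose she leaves with probability $q\in(0,\frac12]$ at each turn. Against a deterministic opponent, the outcome is $(\frac12,0)$ plus a partial or full sum of
$$q(\tfrac14,-1)+q(1-q)(-\tfrac18,2)+q(1-q)^2(\tfrac14,-1)+\cdots .$$
Hence she achieves $(\frac12,-q)$, and BPT holds for $(p,\beta)=(\frac12,0)$.

However, $(\frac12,0)$ is not achievable. If she never leaves, he stays in the cycle. Otherwise he leaves just after the first turn at which she leaves with positive probability, and one of the two thresholds fails.

**Example 3** (Attainment may need infinite memory). Put $a=(\frac38,1)$, $b=(\frac14,\frac32)$ and $x_\xi=a+\xi(b-a)$. Add the following to the previous game, again with $u_i\in V_1$ and $v_i\in V_2$:

- a vertex $u_4$ leading to $v_2$ and to the lottery $(\frac14,2)$;
- a vertex $u_5$ leading to the lotteries $a$ and $b$;
- a cycle $v_3u_3$ with payoffs $1$, where $v_3$ also leads to $u_4$ and $u_5$, and $u_3$ also leads to the lottery $b$.

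For $0<\xi<1$, the vector $x_\xi$ is achievable from $u_5$. It is also achievable from $u_4$, by taking the lottery with probability $(1+\xi)/2$. By Example 2, $x_0$ is not achievable from $u_4$.

From $v_3$, Player 1 achieves $x_{1/2}$ as follows. With current target $x_\xi$, she leaves at $u_3$ with the probability $q$ for which $x_\xi=qb+(1-q)x_{\xi/2}$. If she stays, her target becomes $x_{\xi/2}$. If Player 2 leaves, she plays for the current target. Staying for ever yields $(1,1)$, which is at least the limiting target $x_0$.

Now take any strategy achieving $x_{1/2}$ from $v_3$. Because of $u_5$ and $u_4$, the guarantee vectors of its residual strategies along the cycle are points $x_\xi$ with $\xi$ positive and non-increasing. With finite memory, $\xi$ is eventually constant, so she eventually stops leaving. Player 2 then stays, and the remaining expectation is $1<1+\xi/2$, a contradiction.

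## 4 Expected prefix-independent value with a probabilistic guarantee

In this section, $\Omega$ and $\varphi$ are prefix-independent and otherwise arbitrary. After an affine change, $\varphi$ takes values in $[0,1]$. Put $\Psi=(\mathbf 1_\Omega,\varphi)$.

Vectors are compared coordinatewise, and a number added to a vector is added to both coordinates. The vector $x^+$ is obtained by replacing the negative coordinates of $x$ by $0$. We write $x\ominus\eta=(x-\eta)^+$.

### 4.1 Achievable vectors

Let $A_v$ be the set of vectors in $[0,1]^2$ that are achievable from $v$, and let $X_v$ be its closure. The set $A_v$ is convex, since Player 1 can draw between two strategies. If $x\in X_v$, then $x\ominus\eta\in A_v$ for every $\eta>0$.

By prefix independence, $g_v(\sigma)$ is determined by the guarantee vectors of the residual strategies at the successors of $v$. It is their weighted average if $v\in V_1\cup V_\Diamond$, and their coordinatewise minimum if $v\in V_2$. So both $(A_v)$ and $(X_v)$ solve the following system, where $u$ ranges over the successors of $v$:
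$$Z_v=\begin{cases}\operatorname{conv}\bigcup_u Z_u & v\in V_1,\\ \bigcap_u Z_u & v\in V_2,\\ \sum_u P(v,u)\,Z_u & v\in V_\Diamond .\end{cases}\tag{1}$$
Without a stopping assumption, this system can have many solutions.

**Lemma 4** (Promises). *Let $x\in A_v$. Player 1 has a strategy from $v$, and can attach a vector $x_n\in A_{v_n}$ to each history $v_0\cdots v_n$, so that the following hold. We have $x_0=x$, and moves of Player 2 leave the vector unchanged. Against every opposing strategy, $(x_n)$ is a martingale and $\Psi\ge\lim x_n$ almost surely.*

*Proof.* Take a strategy achieving $x$, and let $g_n$ be the guarantee vector of its residual after $n$ steps. At vertices of Player 2, put $x_{n+1}=x_n$. Elsewhere put $x_{n+1,i}=g_{n+1,i}\,x_{n,i}/g_{n,i}$ for $i=1,2$, with $0/0=0$. This defines a martingale with
$$0\le x_n\le g_n\le\mathbb E[\Psi\mid v_0\cdots v_n].$$
The last term tends to $\Psi$ almost surely, by Lévy's theorem. ∎

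We call $x_n$ the *promise*. Conversely, suppose Player 1 can maintain a martingale in $[0,1]^2$ that starts at $x$ and satisfies $\Psi\ge\lim x_n$ almost surely, against every opponent. Taking expectations shows that $x\in A_v$.

For a subgame $M$, define
$$C(M)=\{x\in[0,1]^2:\ \text{for all }\eta>0,\text{ Player 1 wins }\{\Psi\ge x\ominus\eta\}\text{ almost surely from every vertex of }G|M\}.$$
Since $\mathbf 1_\Omega$ takes only the values 0 and 1, there are numbers $\gamma_0(M)$ and $\gamma_1(M)$ such that
$$C(M)=\big(\{0\}\times[0,\gamma_0(M)]\big)\cup\big([0,1]\times[0,\gamma_1(M)]\big).\tag{2}$$
We set $\gamma_1(M)=-1$ when the second part is empty.

By Lemma 1(1) and the remark on conditioning in Section 2, the following condition implies $a\in C(M)$.

> $(*)$ For all $\eta,\varepsilon>0$ and $v\in M$, Player 1 has a strategy from $v$ in $G$ with this property: against every opponent who does not move out of $M$, with probability at least $1-\varepsilon$, the run stays in $M$ and $\Psi\ge a\ominus\eta$.

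**Lemma 5.** *Let $M$ be a subgame and $x\in[0,1]^2$. Suppose that Player 1 wins $\{\Psi\ge x\}$ almost surely from $v$ in $G|M$, and that $x\in A_u$ for all $u\in\mathrm{Out}_2(M)$. Then $x\in A_v$.*

*Proof.* She follows the almost-sure strategy until Player 2 leaves $M$, and then a strategy achieving $x$. Almost every run that stays has $\Psi\ge x$. Conditional on any history that has just left $M$, the expectation of $\Psi$ is at least $x$. ∎

### 4.2 A least solution

A *region* is a nonempty compact convex subset of $[0,1]^2$ that is downward closed within the square. A family $(Y_v)$ of regions is *stable* if it satisfies two conditions:

- each $Y_v$ contains the right-hand side of (1), evaluated on $(Y_u)$;
- for every subgame $M$, each point of $C(M)\cap\bigcap_{u\in\mathrm{Out}_2(M)}Y_u$ lies in $Y_v$ for some $v\in M$.

Applying Lemma 5 to $x\ominus\eta$ and letting $\eta\to0$ shows that $(X_v)$ is stable. We shall prove that it is the least stable family.

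**Support functions.** Identify $x\in\mathbb R^2$ with the affine function $x(\lambda)=\lambda x_1+(1-\lambda)x_2$ on $[0,1]$. The *support function* $f(\lambda)=\max_{x\in Y}x(\lambda)$ of a region $Y$ is continuous and convex. By separation, $x\le f$ on $[0,1]$ implies $x^+\in Y$.

Let $h_v$ be the support function of $X_v$. By (1), $h_v=\max_u h_u$ on $V_1$ and $h_v=\sum_uP(v,u)h_u$ on $V_\Diamond$. On $V_2$, we have $h_v\le h_u$ for every successor $u$.

Fix $\lambda\in[0,1]$. Put $\mu_t=\lambda+t$ if $\lambda<1$, and $\mu_t=1-t$ otherwise. The *order at $\lambda$* is defined by $x\prec y$ if $x(\mu_t)<y(\mu_t)$ for all small $t>0$. It compares the values at $\lambda$ first, and then the slopes in the direction of $\mu_t$.

Every nonempty compact set $D$ has a $\prec$-greatest element $m$. The usual formula for the one-sided derivative of a maximum gives
$$\max_{x\in D}x(\mu_t)=m(\mu_t)+o(t).\tag{3}$$
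Let $m_v$ be the greatest element of $X_v$. It is a one-sided tangent of $h_v$ at $\lambda$. With respect to $\prec$, the vectors $m_v$ satisfy the same three relations as the functions $h_v$.

**Lemma 6.** *Fix the order at some $\lambda$. Let $M$ be a subgame such that $m_v=a$ for all $v\in M$ and $m_u\prec a$ for all $u\in\mathrm{Out}_1(M)$. Then $a\in C(M)$.*

*Proof.* Fix $\eta>0$ and let
$$D=\bigcup_{u\in\mathrm{Out}_1(M)}X_u\ \cup\ \bigcup_{v\in M}\{x\in X_v:\|x-a\|_\infty\ge\eta\}.$$
This set is compact, and all its elements are $\prec a$. By (3), there are $\kappa>0$ and a nonnegative function $r(t)=o(t)$ such that, for small $t>0$,
$$x(\mu_t)\le a(\mu_t)-\kappa t\quad(x\in D),\qquad x(\mu_t)\le a(\mu_t)+r(t)\quad(x\in X_v,\ v\in M).$$

Apply Lemma 4 to $a\ominus t^2$ at a vertex of $M$, against an opponent who does not move out of $M$. Let $q$ be the probability that some promise lies in $D$. Before this happens, the run is in $M$. Optional stopping gives
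$$a(\mu_t)-t^2\le a(\mu_t)-q\kappa t+r(t).$$
So $q\le(t^2+r(t))/(\kappa t)$, a bound that does not depend on the opponent and tends to 0 with $t$.

If no promise lies in $D$, then the run stays in $M$ and, almost surely, $\Psi\ge\lim x_n\ge a\ominus\eta$. This proves $(*)$. ∎

The next lemma draws the opposite conclusion from stability.

**Lemma 7.** *Let $(Y_v)$ be stable, with support functions $f_v$. Let $b\in\mathbb R^2$, $\lambda_0\in[0,1]$ and $\emptyset\ne M\subseteq V$. Suppose that:*

1. *each vertex of $M\cap V_1$ has a successor in $M$, and each vertex of $M\cap V_\Diamond$ has all its successors in $M$;*
2. *$f_v(\lambda_0)=b(\lambda_0)$ for all $v\in M$;*
3. *for all $u\in\mathrm{Out}_2(M)$, we have $f_u\ge b$ on $[0,1]$ and $f_u>b$ on $[\lambda_0,1]$.*

*Then $M$ is a subgame, and $(b+\delta)^+\notin C(M)$ for every $\delta>0$.*

*Proof.* By continuity, there are $\eta\in(0,\delta]$ and $\rho\in(0,1]$ such that $f_u\ge b+\eta$ on $[\lambda_0-\rho,1]\cap[0,1]$ for all $u\in\mathrm{Out}_2(M)$. Define
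$$b'(\lambda)=b(\lambda)+\tfrac\eta2(\lambda-\lambda_0+\rho).$$
Then $b'\le b$ to the left of $\lambda_0-\rho$, and $b'\le b+\eta$ on $[0,1]$. Hence $x=(b')^+$ lies in $Y_u$ for all $u\in\mathrm{Out}_2(M)$. Since $x(\lambda_0)>b(\lambda_0)$, it lies in no $Y_v$ with $v\in M$.

The first stability condition now shows that every vertex of $M\cap V_2$ has a successor in $M$. So $M$ is a subgame, and the second condition gives $x\notin C(M)$. Finally, $x\le(b+\delta)^+$ and $C(M)$ is downward closed within the square. ∎

**Lemma 8.** *Every stable family $(Y_v)$ satisfies $X_v\subseteq Y_v$ for all $v$.*

*Proof.* Let $f_v$ be the support function of $Y_v$. Suppose that $d=\max_{v,\lambda}(h_v(\lambda)-f_v(\lambda))$ is positive. Let $\lambda_0$ be the largest point at which some vertex attains $d$, and let $M_0$ be the set of vertices that attain it there. In the order at $\lambda_0$, let $a$ be the greatest $m_v$ with $v\in M_0$. Put $M=\{v\in M_0:m_v=a\}$, and consider $v\in M$.

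- Let $v\in V_1$. Some successor $u$ has $m_u=a$. Every such successor lies in $M$, since $f_u\le f_v$. All other successors have $m_u\prec a$.
- Let $v\in V_\Diamond$. At $\lambda_0$ we have $d\le\sum_uP(v,u)(h_u-f_u)$, so all successors lie in $M_0$. Their vectors $m_u\preceq a$ average to $a$, so they all lie in $M$.
- Let $v\in V_2$, with a successor $u\notin M$. Then $a\in X_u$, so $m_u\succeq a$, which forces $u\notin M_0$. Therefore $f_u\ge h_u-d\ge a-d$, and the first inequality is strict on $[\lambda_0,1]$.

Lemma 7, with $b=a-d$ and $\delta=d$, shows that $M$ is a subgame and $a\notin C(M)$. This contradicts Lemma 6. ∎

### 4.3 Counting corners

Put $K=(|V|+1)\,2^{|E|}$.

**Lemma 9.** *Each $h_v$ is piecewise affine with at most $K$ pieces. Hence $X_v$ is a polygon, possibly degenerate, with at most $K+3$ corners.*

*Proof.* Call $\lambda\in(0,1)$ *regular* if every $h_v$ is differentiable there. All but countably many points are regular. An edge $(v,u)$ with $v\in V_1$ is *tight* at $\lambda$ if $h_u(\lambda)=h_v(\lambda)$. The *type* of a regular point consists of two sets: its tight edges, and the vertices whose tangent at that point has first coordinate 0.

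Let $a$ and $a'$ be the tangents of $h_v$ at regular points $\lambda_1<\lambda_2$. The affine function $a-a'$ is nonnegative at $\lambda_1$ and nonpositive at $\lambda_2$, so $a_1\le a'_1$. The second set in the type therefore shrinks as $\lambda$ grows, and there are at most $K$ types.

We claim that if $\lambda_1<\lambda_2$ have the same type, then every $h_v$ is affine on $I=[\lambda_1,\lambda_2]$. This gives the bound on pieces, since the closed convex hulls of the type classes cover $[0,1]$. Each piece contributes one corner of $X_v$, and the axes contribute at most three more.

To prove the claim, let $c_v$ be the affine function that agrees with $h_v$ at $\lambda_1$ and $\lambda_2$. By convexity, $c_v\ge h_v$ on $I$ and $c_v\le h_v$ outside $I$. Suppose that
$$d=\max_{v\in V,\ \lambda\in I}\big(c_v(\lambda)-h_v(\lambda)\big)>0 .$$
Let $\lambda_0$ be the largest point at which some vertex attains $d$, and let $M_0$ be the set of vertices that attain it there. Let $M$ consist of the vertices of $M_0$ whose *key*
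$$\big(h_v(\lambda_1),\,h_v'(\lambda_1),\,h_v(\lambda_2),\,h_v'(\lambda_2)\big)$$
is lexicographically greatest. The vertices of $M$ share a chord $c$, a tangent $a$ at $\lambda_1$, and a tangent $a'$ at $\lambda_2$.

If $h_u\le h_v$ and the two functions agree at a regular point, then their derivatives agree there too. We use this for each $v\in M$.

- Let $v\in V_1$. An edge $(v,u)$ that is tight at $\lambda_1$ is also tight at $\lambda_2$, so $u$ has the same key as $v$. Since $h_u\le h_v$, we get $u\in M$. Thus $v$ has a successor in $M$, and every successor outside $M$ has $h_u(\lambda_1)<a(\lambda_1)$.
- Let $v\in V_\Diamond$. Its function $h_v$, its chord and its key are averages over its successors. So all successors lie in $M_0$, and then in $M$.
- Let $v\in V_2$, with a successor $u\notin M$. Since $h_u\ge h_v$, the key of $u$ is at least that of $v$, so $u\notin M_0$. On $I$ we have $h_u\ge c_u-d\ge c-d$, and the first inequality is strict on $[\lambda_0,\lambda_2]$. Outside $I$ we have $h_u\ge h_v\ge c>c-d$.

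Apply Lemma 7 to $(X_v)$, with $b=c-d$ and $\delta=d$. It shows that $M$ is a subgame and $c^+\notin C(M)$.

On the other hand, Lemma 6 at $\lambda_1$ gives $a\in C(M)$. As the types agree, $a_1$ and $a'_1$ are both zero or both positive. So (2) gives $(a'_1,a_2)\in C(M)$.

The function $a-c$ vanishes at $\lambda_1$ and is nonpositive at $\lambda_2$, so $c(0)\le a(0)=a_2$. Symmetrically, $c(1)\le a'(1)=a'_1$. Hence $c^+\le(a'_1,a_2)$, and $c^+\in C(M)$. This is a contradiction. ∎

### 4.4 Boundary points

BPT allows a small loss in expectation but none in probability. The next lemma shows that, for $(p,\beta)\in[0,1]^2$, it is nevertheless equivalent to $(p,\beta)\in X_v$.

**Lemma 10.** *If $(p,y)\in X_v$, then $(p,\max(y-\eta,0))\in A_v$ for every $\eta>0$.*

*Proof.* Use the order at $\lambda=1$, which is the lexicographic order, and write $m_v=(p_v,y_v)$. By Lemma 1(1), $(p_v,0)\in A_v$.

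If $p<p_v$, mix $(p_v,0)$, with a small weight, into $(p,y)\ominus\xi$. For sufficiently small $\xi$, the first coordinate is at least $p$ and the second is at least $y-\eta$.

It remains to show that $z_v=\sup\{z:(p_v,z)\in A_v\}$ equals $y_v$. Suppose that $d=\max_v(y_v-z_v)>0$, and let $M_0$ be the set of maximisers. Let $a$ be the greatest $m_v$ over $M_0$, and put $M=\{v\in M_0:m_v=a\}$.

We have $z_v\ge z_u$ when $v\in V_1$ and $u$ is a successor with $m_u=m_v$. We have $z_v\ge\sum_uP(v,u)z_u$ when $v\in V_\Diamond$. As in Lemma 8, it follows that $M$ satisfies condition 1 of Lemma 7, and that $m_u\prec a$ on $\mathrm{Out}_1(M)$.

For $\xi\in(0,d)$, let $x=(a_1,a_2-d+\xi)$. This vector lies in no $A_v$ with $v\in M$. Now let $u\in\mathrm{Out}_2(M)$. Then $a\in X_u$, so $m_u\succeq a$ and $u\notin M_0$.

- If $p_u>a_1$, the case already proved gives $x\in A_u$.
- If $p_u=a_1$, then $z_u>y_u-d\ge a_2-d$, so $x\in A_u$ for small $\xi$.

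Fix such a $\xi$. By (1), each vertex of $M\cap V_2$ has a successor in $M$. So $M$ is a subgame, and Lemma 6 gives $a\in C(M)$. Since $\mathbf 1_\Omega$ is two-valued and $x_2<a_2$, Player 1 wins $\{\Psi\ge x\}$ almost surely in $G|M$. Lemma 5 now gives $x\in A_v$ for $v\in M$, a contradiction. ∎

Exact BPT asks which boundary points of $X_v$ belong to $A_v$. For this we need one further assumption, which always holds when $\varphi$ has finite range.

> **(E)** For every subgame $M$ and every $x\in C(M)$, Player 1 wins $\{\Psi\ge x\}$ almost surely from every vertex of $G|M$.

Let $Z$ be a nonempty convex set whose closure is a polygon. An *end* of $Z$ is a pair $(a,e)$ of one of two kinds:

- $e=0$, and $a\in Z$ is an extreme point of $Z$;
- $e$ is a unit vector, the line $L=a+\mathbb Re$ supports $Z$, and $Z\cap L$ is a nonempty interval contained in $a+\mathbb R_{>0}\,e$, with the missing endpoint $a$.

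We call $a$ the *base* of the end. There are finitely many ends, since each edge of the polygon gives rise to at most two.

A *certificate* is a family of such sets $Z_v\subseteq X_v$ that solves (1) and satisfies the following condition.

> **(T)** If $M$ is a subgame, and $(a,e)$ is an end of $Z_v$ for all $v\in M$ but of no $Z_u$ with $u\in\mathrm{Out}_1(M)$, then $a\in C(M)$.

**Lemma 11.** *The family $(A_v)$ is a certificate.*

*Proof.* Only (T) remains to be checked. Let $M$ and $(a,e)$ be as in (T), and let $F=a+\mathbb Re$, which is a point or a line. For $v\in M$, the set $A_v\cap F$ is a face of $A_v$. Choose $\xi>0$ so small that $y=a+\xi e$ lies in every $A_v$ with $v\in M$. Apply Lemma 4 to $y$, against an opponent who does not move out of $M$.

We claim that if the promise $x$ at $v\in M$ lies in $F$, then so does the next promise. At $V_2$ it is unchanged. At $V_1$ the possible next promises lie in $A_v$ and average to $x$, so they lie in the face.

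At $V_\Diamond$, write $x=\sum_uP(v,u)x_u$, where the $x_u$ are the next promises. For each successor $u$, equation (1) shows that
$$y+P(v,u)(x_u-y)\qquad\text{and}\qquad x-P(v,u)(x_u-y)$$
both lie in $A_v$. Their midpoint lies in the face, so both points do. Hence $x_u\in F$, which proves the claim.

If $e=0$, then $a\notin A_u$ for $u\in\mathrm{Out}_1(M)$, since otherwise $a$ would be extreme in $A_u$. So the run stays in $M$ with promise $a$, and $(*)$ holds.

If $e\ne0$, the promises have the form $a+\xi_ne$ with $\xi_n>0$, up to and including a first step out of $M$. There is $\delta>0$ such that this step requires $\xi_n\ge\delta$, since otherwise $(a,e)$ would be an end of some $A_u$ with $u\in\mathrm{Out}_1(M)$. The stopped martingale $(\xi_n)$ reaches $\min(\delta,\eta)$ with probability at most $\xi/\min(\delta,\eta)$. Letting $\xi\to0$ gives $(*)$. ∎

**Lemma 12.** *Under (E), every certificate satisfies $Z_v\subseteq A_v$ for all $v$.*

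*Proof.* **A strategy for each end.** For an end $k=(a,e)$, let $R_k$ be the set of vertices $v$ such that $k$ is an end of $Z_v$. By (1), each vertex of $R_k\cap V_1$ has a successor in $R_k$. For $e\neq0$, this holds because $Z_v\cap L$ is the convex hull of the finitely many sets $Z_u\cap L$.

Consider the game on $R_k$ in which Player 1 must stay in $R_k$, and all other edges leaving $R_k$ lead to a sink. Her objective is to reach the sink or to obtain $\Psi\ge a$. She wins this almost surely from every vertex. Otherwise, Lemma 1(2) gives a subgame $M\subseteq R_k$ with $\mathrm{Out}_1(M)\cap R_k=\emptyset$ in which Player 2 almost surely prevents $\Psi\ge a$. This contradicts (T) and (E). Let $\sigma_k$ be her almost-sure strategy.

**The combined strategy.** Starting from $x_0\in Z_{v_0}$, Player 1 maintains a promise $x_n\in Z_{v_n}$. In round $n$, at the vertex $v=v_n$, she proceeds as follows.

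1. If $x_n$ is interior to $Z_v$, then it is interior to $X_v$, and so lies in the convex set $A_v$. She switches permanently to the strategy and promises of Lemma 4.
2. If $x_n$ is extreme in $Z_v$, she keeps it and sets $k_n=(x_n,0)$. Otherwise, $x_n$ is an inner point of $Z_v\cap L$ for a supporting line $L$, and the two endpoints of this interval give two ends. For each such end $(a,e)$ she takes a point $a+\xi e$ with $0<\xi\le2^{-n}$. Here $\xi$ is small enough that $x_n$ lies between the two points, and that $a+\xi e\in Z_u$ for all $u\in R_{(a,e)}$. She draws one of the two points, with mean $x_n$, as her new promise, and lets $k_n$ be its end.
3. She follows $\sigma_{k_n}$, starting it afresh if $n=0$ or $k_n\ne k_{n-1}$. At a vertex of either player, the promise is carried unchanged to the successor. At a probabilistic vertex she writes it as $\sum_uP(v,u)x_u$ with $x_u\in Z_u$, and adopts $x_u$ on reaching $u$.

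The promises before and after the draws form a bounded martingale, so they converge almost surely.

**The end is eventually constant.** Consider a run on which the promises converge and step 1 is never used. There are finitely many bases, so the base of $k_n$ is eventually equal to the limit $a$.

We claim that, for large $n$, the equality $k_n=(a,e)$ implies $x_{n+1}\in a+\mathbb R_{\ge0}\,e$. This is immediate at the players' vertices. At a probabilistic vertex,
$$x_u=a_u+\xi_ue,\qquad 0\le\xi_u\le2^{-n}/P(v,u),$$
where $a_u$ is the base of an end of $Z_u$. For $e=0$, this holds because an extreme point of a sum decomposes into extreme points. For $e\ne0$, the face of $Z_v$ on $a+\mathbb Re$ is the average of parallel faces of the sets $Z_u$, whose initial endpoints $a_u$ average to $a$. Since $x_{n+1}\to a$ and there are finitely many bases, the successor actually taken has $a_u=a$ for large $n$. This proves the claim.

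If $k_{n+1}=(a,e')$ with $e'\ne0$, then $x_{n+1}\in a+\mathbb R_{>0}\,e'$ by step 2, and the claim gives $e'=e$. So the direction can eventually change only to 0, and then never again.

Thus $k_n$ is eventually a fixed end $k=(a,e)$. From the last restart on, the run stays in $R_k$ and follows $\sigma_k$. For each possible time and end of this restart, the choice of $\sigma_k$ makes the event $\Psi\not\ge a$ null. Hence $\Psi\ge\lim x_n$ almost surely, and $x_0\in A_{v_0}$. ∎

### 4.5 The decision procedure

After normalisation, a threshold $\beta<0$ can be replaced by 0, and a threshold $\beta>1$ is rejected.

> **Algorithm 1.** Expectation with a probabilistic guarantee
>
> *Input:* a game, a vertex $v$, and $(p,\beta)\in[0,1]^2$.
>
> 1. Compute $\gamma_0(M)$ and $\gamma_1(M)$ for every subgame $M$.
> 2. Build formulas $\mathrm{In}_u(x)$ stating that $x\in Y_u$ for every stable family of polygons with at most $K+3$ corners each.
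> 3. For BPT, return the truth value of $\mathrm{In}_v(p,\beta)$.
> 4. For exact BPT, return whether $(p,\beta)\in Z_v$ for some certificate in which each set is the interior of a polygon with at most $K+3$ corners, together with at most $K+3$ intervals.

**Description of Algorithm 1.** By Lemmas 8 and 9, $\mathrm{In}_u$ defines $X_u$. Step 3 is then correct by Lemma 10. Being convex, $A_u$ consists of the interior of $X_u$ and one interval, possibly empty, on each edge. So step 4 is correct under (E), by Lemmas 11 and 12.

**Running time analysis.** Each family in steps 2 and 4 is described by $O(|V|K)$ real parameters. These include flags recording which endpoints are present. Membership, convexity, the relations in (1) and the property of being an end are all first-order definable over the reals, with a constant number of quantifier alternations.

Stability and (T) are conjunctions of such formulas over the subgames, using (2). The condition $Z_u\subseteq X_u$ uses $\mathrm{In}_u$. We therefore obtain sentences of exponential length with a constant number of alternations. Such sentences can be decided in space polynomial in their length [20].

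**Theorem 13.** *Let $\Omega$ be a prefix-independent Borel objective and $\varphi$ a prefix-independent Borel function with values in $[0,1]$, in a finite turn-based stochastic game.*

1. *Each $X_v$ is a polygon with at most $(|V|+1)2^{|E|}+3$ corners.*
2. *On any class of instances for which the numbers $\gamma_0(M)$ and $\gamma_1(M)$ are rational and computable in exponential time, BPT is in EXPSPACE.*
3. *If these instances also satisfy (E), then exact BPT is in EXPSPACE.*

**Corollary 14.** *Let $\Omega_1,\Omega_2$ be two parity objectives, or two reachability objectives, in a finite turn-based stochastic game. Given a vertex and rationals $p_1,p_2$, one can decide in EXPSPACE whether a randomised strategy ensures $\Pr(\Omega_1)\ge p_1$ and $\Pr(\Omega_2)\ge p_2$ against every opponent.*

*Proof.* Reachability reduces to parity by recording which targets have been visited. Take $\Omega=\Omega_1$ and $\varphi=\mathbf 1_{\Omega_2}$, so that (E) holds. The numbers $\gamma_i(M)$ are determined by almost-sure winning for $\Omega_1$, $\Omega_2$ and $\Omega_1\cap\Omega_2$. These are Streett objectives, for which almost-sure winning is in coNP [6]. ∎

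## 5 Expected fixed window mean-payoff value with guarantees

Let $\varphi=\varphi_\ell$. For a game $H$, let $H'$ be the non-stochastic game in which Player 2 also controls the probabilistic vertices. The following lemma uses the argument of [13].

**Lemma 15.** *For every game $H$, one can compute in exponential time a rational $s(H)$ with two properties. Player 1 wins $\{\varphi\ge s(H)\}$ surely from some vertex, with a deterministic finite-memory strategy. Player 2 wins $\{\varphi\le s(H)\}$ almost surely from every vertex.*

*Proof.* Let $s(H)$ be the largest possible value $y$ of $\varphi$ for which Player 1 wins $\{\varphi\ge y\}$ from some vertex of $H'$. By [7], each threshold can be tested in time polynomial in the input and in $\ell$, and deterministic finite-memory strategies suffice.

Call a position *bad* if all windows of length at most $\ell$ starting there have mean at most $s(H)$. From no vertex of $H'$ can Player 1 avoid bad positions for ever, since she would then win a larger threshold. By determinacy of safety games and König's lemma, there is $N$ such that Player 2 can force, from any vertex, a path of $N$ steps that exhibits a bad position.

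In $H$, he attempts this in consecutive blocks of $N$ steps. Each attempt succeeds with conditional probability at least $p_{\min}^N$, where $p_{\min}$ is the least positive transition probability. So almost surely there are infinitely many bad positions. ∎

Let $\gamma(H)$ be the minimum of $s(H|T)$ over the subgames $T$ of $H$ with $\mathrm{Out}_1(T)=\emptyset$.

**Lemma 16.** *For every real $y$, the following are equivalent:*

1. *Player 1 wins $\{\varphi\ge y\}$ almost surely from every vertex of $H$;*
2. *every vertex of $H$ has expected value at least $y$;*
3. *$y\le\gamma(H)$.*

*Proof.* The first statement implies the second. The second implies the third, because Player 2 can keep the run in any such $T$ and ensure $\varphi\le s(H|T)$ almost surely. If the first fails, Lemma 1(2) gives such a $T$ in which Player 2 almost surely ensures $\varphi<y$ from every vertex. Then $s(H|T)<y$. ∎

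### 5.1 Sure guarantee

The next lemma covers both sure and almost-sure guarantees. Fix one of the two meanings, and call a strategy *admissible* if it wins $\{\varphi\ge\alpha\}$ in that sense. Let $U$ be the set of vertices from which an admissible strategy exists. If $U$ is nonempty, prefix independence shows that it is a subgame with $\mathrm{Out}_2(U)=\emptyset$, and that admissible strategies never leave it.

**Lemma 17.** *For $v\in U$, the supremum of $g_v(\sigma)_2$ over admissible strategies equals the expected value of $v$ in $G|U$. For a sure guarantee, deterministic finite-memory admissible strategies approach this supremum.*

*Proof.* The supremum is at most the expected value, since admissible strategies stay in $U$.

For the converse, work in $G|U$, normalise $\varphi$ and $\alpha$ together, and let $\Omega$ be the set of all runs. Let $z_v\ge\alpha$ be the supremum in the statement. In the sure case, take it over deterministic finite-memory admissible strategies only; these exist by [7]. We show that the regions $Y_v=[0,1]\times[0,z_v]$ form a stable family. Lemma 8 then finishes the proof.

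The first stability condition follows by making one move and continuing with an admissible strategy.

For the second, let $x\in C(M)$, with $x_2\le z_u$ for all $u\in\mathrm{Out}_2(M)$. If $x_2\le\alpha$, then $x$ lies in every $Y_v$. Otherwise, Lemma 15 gives $\alpha<x_2\le s(G|M)$, together with a vertex $v\in M$ and a sure strategy for $s(G|M)$ from $v$ in $G|M$.

Player 1 follows this strategy until Player 2 leaves to some $u$. She then follows an admissible strategy with expectation at least $z_u-\varepsilon$. The combined strategy is admissible, has the required form, and has expectation at least $x_2-\varepsilon$. Hence $x\in Y_v$. ∎

**Running time analysis.** For unary $\ell$, the sure region $U$ is computable in polynomial time [7]. Deciding whether an expected value is at least a given rational is in UP ∩ coUP [14].

**Theorem 18.** *For $\varphi_\ell$ with $\ell$ in unary, BWC in stochastic games is in NP ∩ coNP. On a positive instance, for every $\varepsilon>0$, some deterministic finite-memory strategy meets the guarantee and has expectation at least $\beta-\varepsilon$ against every opponent.*

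### 5.2 Probabilistic guarantee

Let $\Omega=\{\varphi\ge\alpha\}$, and normalise as before. By Lemma 16, $\gamma_0(M)=\gamma(G|M)$. The number $\gamma_1(M)$ has the same value if $\gamma(G|M)\ge\alpha$, and is $-1$ otherwise. Lemma 16 also gives (E). These numbers are computable in exponential time, so Theorem 13 applies.

The guarantee may also be a fixed window objective with its own payoff function and window length. For each possible value $y$ of $\varphi$, both $\Omega$ and $\{\varphi\ge y\}$ are recognised by deterministic co-Büchi automata of exponential size. These automata record the length and the sum of the current window [7].

Their intersection is again a co-Büchi condition, and almost-sure co-Büchi games are solvable in polynomial time [8]. Solving the product games for all $y$ therefore gives $\gamma_0(M)$ and $\gamma_1(M)$ in exponential time. Condition (E) holds because $\varphi$ has finite range.

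**Theorem 19.** *For $\varphi_\ell$, both BPT and exact BPT in stochastic games are in EXPSPACE. This remains true if the guarantee is a fixed window objective with a different payoff function and window length, and if the lengths are in binary.*

### 5.3 Almost-sure guarantee

By Lemma 17, it suffices to compute the almost-sure region $U$. Start from $V$, and repeat the following two steps until nothing changes.

1. Delete the vertices whose expected value in the current subgame is less than $\alpha$.
2. While possible, delete a vertex of $V_2\cup V_\Diamond$ with a deleted successor, or a vertex of $V_1$ whose successors are all deleted.

No vertex of $U$ is ever deleted. By Lemma 16, Player 1 wins almost surely from every vertex that remains. So the procedure computes $U$ with polynomially many queries to the expectation problem. The class NP ∩ coNP is closed under such reductions.

**Attainment.** Work in $G|U$ with $\Omega=\{\varphi\ge\alpha\}$, normalised as before. By Lemma 17, $X_v=[0,1]\times[0,z_v]$, where $z_v$ is the expected value. We check (T) for this family. Its ends are the pairs $(a,0)$ with $a$ a corner.

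- If $a_2>0$, then $z_v=a_2$ on $M$ and $z_u<a_2$ on $\mathrm{Out}_1(M)$. Lemma 6 at $\lambda=0$ gives $(1,a_2)\in C(M)$, and hence $a\in C(M)$.
- If $a_2=0$, then $a$ is a corner of every $X_u$, so $\mathrm{Out}_1(M)=\emptyset$. An almost-sure strategy for $\Omega$ therefore also works inside $M$.

Thus $(X_v)$ is a certificate, and Lemma 12 gives $(1,z_v)\in A_v$.

**Theorem 20.** *For $\varphi_\ell$ with $\ell$ in unary, BAS in stochastic games is in NP ∩ coNP. On a positive instance, some strategy meets the guarantee and has expectation at least $\beta$ against every opponent.*

## 6 Expected bounded window mean-payoff value with guarantees

For $\varphi_B$, the arguments of Section 5 need a replacement for Lemma 15 and for the computation of the sure region. Both come from the connection with classical mean-payoff games observed in [2].

**Lemma 21.** *Lemma 15 holds for $\varphi_B$, with $s(H)$ the largest mean-payoff value of a vertex of $H'$. Moreover, Player 1 wins $\{\varphi_B\ge y\}$ surely from exactly the vertices whose mean-payoff value in $H'$ is at least $y$. A deterministic memoryless strategy suffices.*

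*Proof.* Both players have deterministic memoryless strategies that are optimal from all vertices of $H'$ [16]. The values are computable in exponential time [23]. Let $W$ be the largest absolute value of a payoff.

Suppose a vertex has value at least $y$. Under the optimal strategy of Player 1, all cycles reachable from it have mean at least $y$. Removing cycles shows that each infix of length $\ell$ has mean at least $y-O(|V|W/\ell)$. Hence $\varphi_B\ge y$ surely. The converse holds because $\varphi_B$ is at most the liminf mean payoff of the run.

Every path of length $n$ that is consistent with the optimal strategy of Player 2 in $H'$ has mean at most $s(H)+2|V|W/n$. Fix $\ell$ and a rational $y>s(H)$. A sufficiently long such path cannot be cut into windows of length at most $\ell$ and mean at least $y$, followed by a remainder shorter than $\ell$. So it contains a position at which all $\ell$ windows have mean less than $y$.

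When Player 2 uses this strategy in $H$, chance almost surely follows it for arbitrarily long stretches, infinitely often. Thus $\varphi_\ell\le y$ almost surely. Taking all $\ell$ and all such $y$ gives $\varphi_B\le s(H)$ almost surely. ∎

Lemmas 16 and 17, the first paragraph of Section 5.2, and Section 5.3 now apply to $\varphi_B$ with the same proofs. Mean-payoff games [23] and the expectation problem for $\varphi_B$ [14] are both in NP ∩ coNP. This gives the following theorem.

**Theorem 22.** *For $\varphi_B$ in stochastic games, with the guarantee $\{\varphi_B\ge\alpha\}$, the following hold.*

1. *BWC is in NP ∩ coNP. Whenever the guarantee can be met, deterministic finite-memory strategies that meet it approach the optimum.*
2. *BPT and exact BPT are in EXPSPACE.*
3. *BAS is in NP ∩ coNP. Whenever the guarantee can be met, the optimum is attained.*

## 7 Conclusion

All three synthesis problems of Gaba and Guha remain decidable when an adversary is added to the MDP. Sure and almost-sure guarantees reduce to the expectation problem on a winning region. A probabilistic guarantee behaves differently, since optimal strategies may fail to exist or may need infinite memory. Even so, the trade-off curve is piecewise linear, and one can decide which of its points are achievable.

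We have not determined the exact complexity of BPT in games. Our bound on the number of corners uses the fact that there are only two coordinates, so it covers a single probabilistic guarantee.
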